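# A track-independent contraction metric for pure pursuit without waypoint jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid automaton of a vehicle that follows a closed polygon, such as the Voronoi cycle of a race track, by pure pursuit with a fixed lookahead and unsaturated steering. Call an execution *regular* if its waypoint starts in front of the vehicle and never jumps. We show that any two regular executions, compared at the same waypoint, approach each other in an explicit metric. The metric is the same for every polygon and is locally that of the unit sphere. Consequently, all executions that stay regular converge to a single periodic lap. This lap is shorter than the polygon and encloses exactly the same signed area. We give a condition on the turns that guarantees regularity from an explicit initial set, and a test that certifies safety for all laps from one regular lap. Jumps cannot be allowed in general: we compute the expansion that a jump causes and construct simple polygons with unstable periodic laps.

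## I. Introduction

Verifying a vehicle on a circuit usually takes three steps. The closed loop is written as a hybrid automaton, a set of initial states is propagated through its modes, and the computation stops when no new states appear. Karimi, Goyal and Duggirala [1] did this for a Voronoi planner coupled to a pure-pursuit controller, and reached a fixed point on each of five circuits. They also met two difficulties. Two of their three tools were too conservative, and the third failed at turns of more than 90 degrees.

Instead of treating circuits one at a time, we ask what produces these fixed points. *Is there one distance between vehicle states that pure pursuit decreases in every mode of every circuit?* The tracking error is not such a quantity, because each corner creates new error. A quadratic Lyapunov function for one edge does not settle the matter either, because corners push the state far from equilibrium.

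Our answer has two parts. In the first, we show that such a distance exists as long as the waypoint is in front of the vehicle and moves continuously. In suitable coordinates, the linearization about any such execution is exactly

$$\ddot q+2\cos\alpha\,\dot q+2q=0 .$$

Here $\alpha$ is the bearing of the waypoint, and the speed and lookahead are scaled to one. The stiffness is constant, so the energy of this oscillator is a contraction metric. The metric turns out to be spherical, which lets us pass from nearby executions to arbitrary pairs. In the second part, we show that a jump of the waypoint gives the oscillator an impulse, which can make a lap unstable. For a vehicle driving exactly along an edge, jumps occur precisely at turns of more than 90 degrees.

The main contribution is the contraction theorem (Theorem 1). It yields uniqueness of the regular lap (Theorem 5) and a one-lap safety test (Theorem 7). Theorem 6 gives a geometric condition for regularity, and Theorem 8 treats jumps. All results concern the ideal kinematic model.

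## II. Related work

Pure pursuit is a classical geometric path tracker [2]. Ollero and Heredia [3] studied its stability on straight and constant-curvature paths, including the effect of delay. A second-order linear approximation is still used to choose the lookahead in autonomous racing [5].

Contraction analysis deduces convergence of trajectories from a metric in which perturbations shrink [6]. It has been extended to periodic orbits, by ignoring displacement along the flow [7], and to hybrid systems, by accounting for resets [8]. In verification, a bound on the distance between executions is called a discrepancy function, and it turns simulations into reachable sets [9]. Such bounds are often computed numerically from Jacobians [10]. We use these general principles, and supply a metric in closed form for this automaton.

In the geometry of bicycle tracks, a segment of length $\ell$ is dragged by its front end. The rear track is shorter than the front track, and in the convex case the area between them is $\pi\ell^2$ [11], [12]. Our area computation follows that method. For a different law, in which a slower pursuer heads directly at an evader moving on an ellipse, Yoshihara [13] proves convergence to a unique periodic motion.

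The closest works are [1] and the analysis by Park, Deyst and How [4] of the same steering law for aircraft. The latter gives the linear model, which is our oscillator with $\alpha=0$, and a nonlinear Lyapunov proof for circular paths. On lines and circles the reference path is itself a trajectory. On a polygon it is not, and the limiting trajectory is unknown in advance. The method of [1] handles polygons, with a separate computation for each circuit and initial set. To our knowledge, neither a contraction metric common to all circuits nor the area identity below has been given before.

## III. Preliminaries

### A. Problem definition

The reference path $\Gamma$ is a closed polygon with $n$ edges and perimeter $\Lambda$. It is parametrized by arclength $s$ and extended periodically. Edge $i$ covers $[s_i,s_{i+1}]$, with $s_0=0$, and has length $\lambda_i$ and direction $\psi_i$. We choose the real numbers $\psi_i$ so that the turns $\tau_i=\psi_i-\psi_{i-1}$ satisfy $0<|\tau_i|<\pi$. Then $\psi_{i+n}=\psi_i+2\pi w$ for an integer $w$.

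We use the automaton of [1] with its exact guards. In mode $i$, the waypoint is the forward intersection of the lookahead circle with the line of edge $i$. The mode changes when the waypoint reaches the end of the edge. As in that automaton, edges are visited in order, wheels do not slip, and steering does not saturate. Whether a sensor-based planner produces this waypoint is a separate question, which we do not address.

### B. Coupled model of vehicle and waypoint

We take the lookahead $\ell$ as the unit of length and the distance driven as the time $t$. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. The rear axle $P$ and the heading $\theta$ satisfy

$$\dot P=e(\theta),\qquad \dot\theta=2\sin\alpha,\qquad \Gamma(s)=P+e(\varphi),$$

where $\varphi$ is the direction to the waypoint and $\alpha=\varphi-\theta$. On edge $i$, put $\beta=\psi_i-\varphi$. The lateral offset used in [1] is $y=\sin\beta$.

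Differentiating the third equation gives $\dot s\cos\beta=\cos\alpha$ and $\dot\varphi=\sin\alpha+\dot s\sin\beta$. We use $s$ as the independent variable and denote its derivative by a prime:

$$\varphi'=\sin\beta+\tan\alpha\cos\beta,\qquad \alpha'=\sin\beta-\tan\alpha\cos\beta,\qquad t'=\frac{\cos\beta}{\cos\alpha}. \tag{1}$$

The state is $z=(\varphi,\alpha)$. The waypoint is in front of the vehicle when $z$ lies in the strip $\mathcal B=\mathbb R\times(-\frac\pi2,\frac\pi2)$. The states of mode $i$ form the square

$$S_i=\{z\in\mathcal B:\ |\psi_i-\varphi|\le\tfrac\pi2\}.$$

Suppose the waypoint arrives at the vertex $s_i$. If $z\in S_i$, the vertex is the forward intersection with the new line, and $z$ is unchanged. Otherwise the new edge points into the lookahead disk, and the waypoint jumps.

**Definition.** An execution is *regular* if it starts in $S_0$ and arrives at each later vertex $s_i$ in a state of $S_i$. The *lap map* is $\Pi(z(0))=z(\Lambda)-(2\pi w,0)$.

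## IV. Rigorous Analysis of Regular Executions

### A. Contraction

For a tangent vector $v=(\delta\varphi,\delta\alpha)$ at a point of $\mathcal B$, define

$$p=\cos\alpha\,\delta\varphi,\qquad q=\delta\varphi+\delta\alpha,\qquad \|v\|^2=2p^2+q^2. \tag{2}$$

Let $d$ be the corresponding Riemannian distance, that is, the infimum of the lengths of curves in $\mathcal B$. It does not depend on $\Gamma$ and is invariant under translation of $\varphi$.

**Theorem 1.** *There is a function $\rho:(0,\infty)\to(0,1)$ with the following property. For every polygon and every two regular executions $z,\tilde z$, the distance $d(z(s),\tilde z(s))$ is nonincreasing in $s$, and*

$$d(z(s_{i+1}),\tilde z(s_{i+1}))\le\rho(\lambda_i)\,d(z(s_i),\tilde z(s_i)).$$

We first prove three lemmas. In the variables $(\alpha,\beta)$, all edges have the same square $S$ and the same equations, with $\beta'=-\varphi'$. Let $\Phi_\lambda$ be their flow over a length $\lambda$.

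**Lemma 2.** *For every $\lambda>0$, the map $\Phi_\lambda$ is defined on all of $S$, and its image lies in a compact subset of the interior of $S$.*

*Proof.* At $\beta=\pm\frac\pi2$ we have $\beta'=\mp1$, so solutions enter the interior immediately. There, (1) gives $|\beta|'\le0$ when $|\beta|\ge|\alpha|$, and $|\alpha|'\le0$ when $|\alpha|\ge|\beta|$. Hence $\mu=\max(|\alpha|,|\beta|)$ is nonincreasing, and solutions stay in the interior for all $s>0$.

Suppose that $\mu(\lambda)\to\frac\pi2$ along a sequence of solutions. Then $\mu\to\frac\pi2$ uniformly on $[0,\lambda]$. The functions $u=\sin\alpha$ and $\gamma=\beta-\alpha$ satisfy

$$u'=\sin\gamma,\qquad \gamma'=-2\sin\beta,\qquad \beta=\gamma+\arcsin u .$$

By the Arzelà–Ascoli theorem, a subsequence converges to a solution of these equations that stays on the boundary of the closed square.

This solution cannot stay on an open side $\alpha=\pm\frac\pi2$, where $u'=\mp\cos\beta\ne0$. Nor can it stay on an open side $\beta=\pm\frac\pi2$, where $\beta'=\mp1$. It must therefore rest at a corner. But $|\gamma'|=2$ at the corners, a contradiction. ∎

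**Lemma 3.** *Along a solution in $S$, every solution $v$ of the linearization of (1) satisfies*

$$\dot p=q-2p\cos\alpha,\qquad \dot q=-2p,\qquad\text{and hence}\qquad \tfrac{d}{dt}\|v\|^2=-8p^2\cos\alpha . \tag{3}$$

*If $\cos\alpha\ge c_0>0$ along a regular execution, then*

$$\|v(t)\|\le(1+\sqrt2)\,e^{-c_0t/2}\,\|v(0)\|. \tag{4}$$

*Proof.* Perturbations are taken at fixed $s$, so $\delta\beta=-\delta\varphi$. From $(\varphi+\alpha)'=2\sin\beta$ we get $q'=-2\cos\beta\,\delta\varphi=-2p\,t'$. Also,

$$\delta\varphi'=(\tan\alpha\sin\beta-\cos\beta)\,\delta\varphi+\frac{\cos\beta}{\cos^2\alpha}\,(q-\delta\varphi).$$

Substitute this into $p'=\cos\alpha\,\delta\varphi'-\alpha'\sin\alpha\,\delta\varphi$. The two terms containing $\sin\beta$ cancel, leaving

$$p'=\frac{\cos\beta}{\cos\alpha}\,q-2\cos\alpha\cos\beta\,\delta\varphi=(q-2p\cos\alpha)\,t'.$$

This proves (3). A transition without a jump leaves $(p,q)$ unchanged.

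For (4), let $E=2p^2+q^2-2c_0pq$. The expression $\dot E+c_0E$ is affine in $\cos\alpha\in[c_0,1]$. At $\cos\alpha=c_0$ it equals $-c_0E\le0$. At $\cos\alpha=1$ it equals

$$-(8-6c_0)p^2+2c_0(2-c_0)pq-c_0q^2,$$

which is nonpositive because $c_0(2-c_0)^2\le2\le8-6c_0$. Thus $\dot E\le-c_0E$. Since $\big|E-\|v\|^2\big|\le\|v\|^2/\sqrt2$, the bound (4) follows. ∎

Lemma 3 does not by itself compare two distant executions, since a short curve between them might pass through states whose waypoint jumps. The next lemma shows that such states can always be avoided.

**Lemma 4.** *The metric (2) is locally isometric to the unit sphere. Every curve in $\mathcal B$ with endpoints in $S_i$ can be replaced by a curve in $S_i$ with the same endpoints and no greater length.*

*Proof.* Let $R(\eta)$ be the rotation of $\mathbb R^3$ through the angle $\eta$ about the third axis, and define the unit vector

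$$X(\varphi,\alpha)=R(\sqrt3\,\varphi)\Big(\cos\alpha,\ \tfrac1{\sqrt3}\sin\alpha,\ \sqrt{\tfrac23}\sin\alpha\Big).$$

Differentiation gives $|X_\varphi|^2=1+2\cos^2\alpha$ and $X_\varphi\cdot X_\alpha=|X_\alpha|^2=1$. These are the coefficients of (2), so $X$ preserves the lengths of curves.

A segment on which $\varphi$ is constant maps to an arc of a great circle of length less than $\pi$. It is therefore a shortest curve between its endpoints. If the given curve meets the line $\varphi=\psi_i+\frac\pi2$, replace its part between the first and last meeting by a segment of that line. Then do the same for $\varphi=\psi_i-\frac\pi2$. ∎

*Proof of Theorem 1.* Let $\rho(\lambda)$ be the supremum over $S$ of the operator norm of $D\Phi_\lambda$ in the metric (2). By (3), $\rho(\lambda)\le1$.

If $\|v\|$ is constant on an interval, then (3) forces $p=0$ there, and hence $q=0$. So $\|D\Phi_{\lambda/2}\|<1$ at every interior point. By Lemma 2 and compactness, this bound is uniform on $\Phi_{\lambda/2}(S)$. Writing $\Phi_\lambda=\Phi_{\lambda/2}\circ\Phi_{\lambda/2}$ gives $\rho(\lambda)<1$.

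At any $s\in[s_i,s_{i+1})$, both executions lie in $S_i$. By Lemma 4, they can be joined inside $S_i$ by a curve whose length is arbitrarily close to their distance. Flowing along the edge for a length $\lambda$ multiplies the length of this curve by at most $\rho(\lambda)$. At the vertices, neither state changes. ∎

### B. The limiting lap

Let $\rho_\Gamma=\prod_{i=0}^{n-1}\rho(\lambda_i)<1$.

**Theorem 5.** *Suppose that some execution is regular for all $s\ge0$.*

1. *Exactly one such execution $z^\circ$ repeats after one lap. Every such execution $z$ satisfies*
$$d(z(s),z^\circ(s))\le\rho_\Gamma^{\lfloor s/\Lambda\rfloor}\,d(z(0),z^\circ(0)).$$
2. *The closed curve driven by $z^\circ$ has the same signed area as $\Gamma$.*
3. *Its length is $\int_0^\Lambda\cos(\beta-\alpha)\,ds<\Lambda$. Every regular execution completes $k$ laps within a distance $k\Lambda+\ell$.*

*Proof.* 1) Let $G\subset S_0$ be the set of initial states whose executions stay regular. The conditions $|\psi_i-\varphi(s_i)|\le\frac\pi2$ are closed, so $G$ is closed in $\mathcal B$. By Lemma 2, there is a compact set $K\subset\mathcal B$ with $\Pi(G)\subset G\cap K$. By Theorem 1, $\Pi$ contracts $G$ with ratio $\rho_\Gamma$. Banach's theorem on $G\cap K$ gives a unique fixed point, and Theorem 1 gives the estimate.

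2) Write $e=e(\varphi)$, so that $P=\Gamma-e$, $e\times\Gamma'=\sin\beta$ and $e\times e'=\varphi'$. Integrating by parts over one period,

$$\oint P\times P'\,ds-\oint\Gamma\times\Gamma'\,ds=\oint(\varphi'-2\sin\beta)\,ds=-\oint\alpha'\,ds=0 .$$

The two integrals on the left are twice the signed areas.

3) Equations (1) give

$$t'=\cos(\beta-\alpha)+(\cos\alpha)'.$$

Integration yields both the formula for the length and the bound for $k$ laps. The inequality is strict because $\beta-\alpha$ changes by $\tau_i\ne0$ at a vertex, so it is not identically zero. ∎

Pure pursuit is usually said to cut corners. Part 2 shows that on the limiting lap, the area lost in this way is repaid exactly by swinging wide elsewhere.

### C. Circuits on which executions stay regular

The hypothesis of Theorem 5 can be guaranteed from the turns of the polygon. Define the discounted turning

$$\sigma_i=\sum_{j\le i}|\tau_j|\,e^{-(s_i-s_j)/(\pi\ell)},$$

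where the sum runs over the periodic extension. Also define

$$V=\max(|\alpha|,|\beta|)+\tfrac12\min(|\alpha|,|\beta|).$$

**Theorem 6.** *Suppose that $\varepsilon=\frac\pi2-\max_i\sigma_i>0$. Then every execution that starts at the beginning of edge $0$ with $V<\sigma_0+\varepsilon$ is regular for all $s\ge0$.*

*Proof.* We claim that along an edge, almost everywhere,

$$V'\le-V/\pi\qquad\text{whenever } V\le\tfrac\pi2. \tag{5}$$

By the symmetry $(\alpha,\beta)\mapsto(-\alpha,-\beta)$, we may assume $\beta\ge0$. Put $a=|\alpha|$ and $h=\tan a\cos\beta$. If $a\le\beta$ then $h\le\sin\beta$, and if $a\ge\beta$ then $h\ge\sin a\ge\sin\beta$. Equations (1) give four cases.

| Case | $-V'$ | Lower bound |
|---|---|---|
| $\alpha\ge0,\ a\ge\beta$ | $(3h-\sin\beta)/2$ | $\sin a$ |
| $\alpha\le0,\ a\le\beta$ | $(3\sin\beta-h)/2$ | $\sin\beta$ |
| $\alpha\le0,\ a\ge\beta$ | $(3\sin\beta+h)/2$ | $(3\sin\beta+\sin a)/2$ |
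| $\alpha\ge0,\ a\le\beta$ | $(\sin\beta+3h)/2$ | $(\sin\beta+3a\cos\beta)/2$ |

In the first three cases, (5) follows from $\sin x\ge2x/\pi$ on $[0,\frac\pi2]$. In the last case, we need

$$\sin\beta+3a\cos\beta\ge(2\beta+a)/\pi\qquad\text{for }0\le a\le\pi-2\beta .$$

Both sides are affine in $a$, and the inequality holds at $a=0$. At $a=\pi-2\beta\ge2\cos\beta$, the right side is $1$ and the left side is at least $\sin^2\beta+6\cos^2\beta\ge1$. This proves (5).

Replacing $\beta$ by $\beta+\tau_i$ increases $V$ by at most $|\tau_i|$. Moreover, $\sigma_i=e^{-\lambda_{i-1}/\pi}\sigma_{i-1}+|\tau_i|$. By induction, $V<\sigma_i+\varepsilon\le\frac\pi2$ at the start of every edge $i$. Since $|\beta|\le V$, the waypoint never jumps. ∎

For example, the theorem applies if all edges have length at least $\lambda$ and all turns satisfy

$$|\tau_i|<\tfrac\pi2\big(1-e^{-\lambda/(\pi\ell)}\big).$$

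Thus every polygon whose turns are all less than 90 degrees is covered once $\ell$ is small enough.

### D. Reachable set computation

Let $z^*$ be one execution that is regular for a lap. Let $B(s)$ be the open $d$-ball of radius $r$ about $z^*(s)$. Together with $s$, a state determines the pose $(P,\theta)$. The unsafe poses are assumed to form a closed set.

**Theorem 7.** *Suppose that*

1. *$B(s_i)\subset S_i$ for $0\le i<n$;*
2. *$d(\Pi z^*(0),z^*(0))\le(1-\rho_\Gamma)\,r$;*
3. *$B(s)$ contains no unsafe state for $0\le s\le\Lambda$.*

*Then every execution from $B(0)$ is regular and safe forever, and completes infinitely many laps.*

*If $\cos\alpha\ge c_0>0$ on all the balls, and each lap starting in $B(0)$ has length at least $T_0$, then $\rho_\Gamma$ may be replaced by $(1+\sqrt2)e^{-c_0T_0/2}$.*

*Conversely, suppose that $z^\circ$ exists, is safe, and enters every $S_i$ in its interior. Then for some $r>0$, every sufficiently late lap of any execution that stays regular satisfies conditions 1–3.*

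*Proof.* By condition 1 and Theorem 1, applied edge by edge, an execution from $B(0)$ is regular for one lap and satisfies $z(s)\in B(s)$. By condition 2,

$$d(\Pi z(0),z^*(0))<\rho_\Gamma r+(1-\rho_\Gamma)r=r .$$

Thus $\Pi$ maps $B(0)$ into itself, and the argument repeats on every lap. Condition 3 gives safety, and Theorem 5 gives progress.

A curve of length less than $r$ starting at $z^*(0)$ lies in $B(0)$. Applying (4) to the execution from each of its points gives the alternative constant.

For the converse, compactness gives an $r$ such that the balls of radius $2r$ about $z^\circ$ satisfy conditions 1 and 3. By Theorem 5, late laps stay within $r$ of $z^\circ$, and the left side of condition 2 tends to zero. ∎

The balls are easy to enclose. From (2), $|\delta(\sin\alpha)|=|q\cos\alpha-p|\le\sqrt{3/2}\,\|v\|$. Suppose that

$$u_0=\max_s|\sin\alpha^*(s)|+\sqrt{3/2}\,r<1 .$$

Then we may take $c_0=\sqrt{1-u_0^2}$, and throughout the balls

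$$|P-P^*|\le\ell\,|\varphi-\varphi^*|\le\frac{\ell\,r}{\sqrt2\,c_0}.$$

A value of $T_0$ follows from $t'\ge\cos\beta$. The radius $r$ never grows, however many edges are traversed.

## V. Steep Turns

Suppose that the waypoint reaches $s_i$ in the state $(\varphi^-,\alpha^-)$, with $\psi_i-\varphi^->\frac\pi2$. The other sign is symmetric. The waypoint jumps along a chord of the lookahead circle. With $b=\pi-(\psi_i-\varphi^-)$, the reset is

$$s^+=s_i+D,\qquad D=2\cos b,\qquad \varphi^+=\psi_i-b,\qquad \alpha^+=\alpha^-+\pi-2b. \tag{6}$$

We call the jump *admissible* if $D<\lambda_i$ and $|\alpha^+|<\frac\pi2$. The waypoint then lands on the new edge and in front of the vehicle.

**Theorem 8.**

1. *An admissible jump acts on perturbations by*
$$p^+=p^-,\qquad q^+=q^--Jp^-,\qquad J=\frac{D^2}{\cos\alpha^-}.$$
*Its operator norm in the metric (2) is $(J+\sqrt{J^2+8})/\sqrt8>1$.*
2. *For every $H>1$, there is a simple closed polygon with a periodic execution, all of whose jumps are admissible, at which the derivative of the lap map has an eigenvalue of modulus greater than $H$.*

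*Proof.* 1) Put $\xi=\delta\varphi^-$. By (6), the landing state varies by $(-\xi,\ \delta\alpha^--2\xi)$, and the landing position varies by $\delta D=-2\xi\sin b$. To compare executions at equal $s$, we subtract $\delta D$ times the vector field (1). This gives

$$q^+=q^--4\xi+4\xi\sin^2b=q^--D^2\xi,$$

$$p^+=\xi\,[-\cos\alpha^++2\sin b\,\sin(\alpha^++b)]=-\xi\cos(\alpha^++2b)=\xi\cos\alpha^- .$$

In the orthonormal coordinates $(\sqrt2\,p,q)$, this is a shear of size $J/\sqrt2$, which has the stated norm.

2) Call the vehicle *settled* if $\alpha=\beta=0$. We construct a corner that takes a settled vehicle to a settled vehicle, and then repeat it.

*The corner.* The settled vehicle drives along the $x$-axis and is at the origin when its waypoint reaches a vertex at $(1,0)$. The path turns left there by $\frac{3\pi}4-\epsilon$. By (6), the waypoint jumps to the bearing $\frac\pi2-2\epsilon$. End this edge a distance $\eta$ beyond the landing point. Give the next edge the direction $-\omega$, where $\frac\pi8\le\omega<\frac\pi4$. For small $\epsilon$ and $\eta$, the waypoint jumps again. As $\epsilon,\eta\to0$, the second vertex tends to $(0,1)$, the second jump has length tending to $2\sin\omega$, and the state after it tends to

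$$(\alpha,\beta)=(\tfrac\pi2-2\omega,\ \omega-\tfrac\pi2).$$

This state has $V\le\frac\pi2$, so by (5) its solution converges to the origin. The origin is a focus with eigenvalues $-1\pm i$, so $\alpha$ has a first zero. There $\alpha'=\sin\beta<0$, so this zero persists and varies continuously for nearby states. Place a third vertex at the zero, with the left turn $-\beta$. The vehicle is settled again.

*Closing the polygon.* In the limit $\epsilon,\eta\to0$, the net change of heading $\Theta(\omega)$ is positive and continuous, and it tends to $0$ as $\omega\to\frac\pi4$. Fix an integer $m\ge3$ and $\omega_1\in(\frac\pi8,\frac\pi4)$ with $\Theta(\omega_1)<2\pi/m<\Theta(\frac\pi8)$. For all small $\epsilon,\eta>0$, some $\omega\in[\frac\pi8,\omega_1]$ then gives a change of heading of exactly $2\pi/m$. Joining $m$ copies of the corner by straight edges of length $\lambda$ gives a closed polygon with a periodic execution.

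Consider the line of the edge with direction $-\omega$. The incoming ray and the first edge of the corner lie below this line, and the outgoing ray lies above it, apart from their shared endpoints with that edge. So the corner with its two rays is simple. The corners have uniformly bounded size, so the polygon is simple for all large $\lambda$, uniformly in $\epsilon$ and $\eta$.

*Instability.* Let $\epsilon\to0$ along a sequence. Choose $\eta\to0$ so quickly that the linearized flow between the two jumps tends to the identity in the coordinates $(p,q)$. Pass to a subsequence on which $\omega$ converges. The strength of the first jump satisfies $J_1\to2$. That of the second satisfies $J_2\to\infty$, because $\cos\alpha^-\to0$. The linearized flow from the second jump to the third vertex tends to an invertible matrix $M$.

Let $A$ be the linearization over one corner and the following straight edge. By part 1 and (3),

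$$\frac{A}{J_2}\longrightarrow e^{\lambda F}M\begin{pmatrix}0&0\\-1&0\end{pmatrix},\qquad F=\begin{pmatrix}-2&1\\-2&0\end{pmatrix}.$$

The trace of the limit is $-(e^{\lambda F}M)_{12}$. Since the second column of $M$ is nonzero, this is a nonzero damped sinusoid in $\lambda$. Fix a large $\lambda$ at which it does not vanish. Then $|\operatorname{tr}A|\to\infty$. The derivative of the lap map is $A^m$, so its spectral radius tends to infinity. ∎

No other choice of Riemannian metric can therefore extend Theorem 1 to all executions with admissible jumps. The example concerns the automaton on a simple polygon. We do not claim that this polygon is the Voronoi cycle of a track satisfying the visibility conditions of [1].

An isolated steep corner is much milder. Suppose a settled vehicle meets a turn with $90^\circ<|\tau|<135^\circ$, followed by an edge of length at least $2\ell$. Its jump is admissible and has $J=4\cos^2\tau<2$, so it amplifies infinitesimal perturbations by a factor less than $2$.

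## VI. Conclusion and Future Work

As long as its waypoint is in front of the vehicle and does not jump, pure pursuit contracts one spherical metric on every polygon. Executions that stay regular converge to a single lap, which has the area of the reference polygon and a smaller length. Jumps are the only source of expansion in this metric, and they can destroy stability.

Our proofs rely on an exact cancellation, and they do not cover steering saturation, delay or a variable lookahead. It also remains open whether the unstable laps of Theorem 8 can occur on the Voronoi cycle of a track that is wide compared with the lookahead.
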